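# No Free Correction: The Trade-off Between Computation and Verifier Calls in Learning from Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Correct demonstrations carry enough information to learn to satisfy a verifier without ever calling it. Whether an efficient training procedure can extract that information has remained open. We show that in general it cannot, and we determine how much verifier feedback is needed instead. Consider linear verifiers in dimension $d$ with inverse-polynomial margin. A learner that reads the demonstrations through $T$ statistical queries of tolerance $1/T$ needs
$$\widetilde\Theta\left(\frac{d}{\epsilon\log T}\right)$$
verifier calls to reach risk $\epsilon\lesssim1/\sqrt{\log T}$. This holds from polynomial $T$ up to $T=\exp(c\sqrt d)$, shortly after which no calls are needed. The lower bound is unconditional and allows any loss, regularizer and architecture. The upper bound is attained in time polynomial in $T$ by noisy gradient descent. Under subexponential hardness of Learning with Errors, every polynomial-time algorithm needs $\widetilde\Omega(d/\epsilon)$ calls, which is nearly the number that suffices with no demonstrations at all. Finally, for every verifier class, we show that efficient learning from demonstrations alone is equivalent to reliable agnostic learning.

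## 1 Introduction

Post-training for a verifiable task draws on two kinds of supervision. Supervised fine-tuning uses **demonstrations**, each of which shows one correct answer to a question. Reinforcement learning uses **verifier calls**, each of which says whether a proposed answer is correct. In both cases the goal is to produce some answer that the verifier accepts.

Statistically, demonstrations make verifier calls unnecessary. Joshi et al. (2025) prove that about $\log|\mathcal R|/\epsilon$ demonstrations suffice when the verifier lies in a finite class $\mathcal R$, although cross-entropy minimization can fail. Their learner keeps a weight for every member of $\mathcal R$. Dhanakshirur, Ousherovitch and Tewari (2026) ask for a tractable alternative and propose adding an entropy penalty to cross-entropy. Their guarantee applies to the exact minimizer of the penalized loss. It therefore leaves open whether this objective, or any other, yields an efficient learner.

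We answer the question for linear verifiers. With two answers per question, such a verifier can be learned in polynomial time from $2d/\epsilon$ calls and no demonstrations. We prove that demonstrations reduce the worst-case number of calls only by about the **logarithm of the computation** spent on them. This continues until the computation reaches $\exp(\widetilde\Theta(\sqrt d))$. For inverse-polynomial $\epsilon\le cd^{-1/4}$, the resulting picture is as follows.

| Statistical-query budget $T$ | Verifier calls necessary and sufficient |
|---|---|
| polynomial in $d$ | $\widetilde\Theta(d/\epsilon)$ |
| $\exp(d^a)$ with $0<a<1/2$ | $\widetilde\Theta(d^{1-a}/\epsilon)$ |
| $\exp(C\sqrt d\log d)$ | $0$ |

**Contributions.**

1. We prove the lower bound in this trade-off (Theorem 3.3). It holds with two answers per question, and with a demonstrator that gives every correct answer probability at least $2/5$.
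2. Under Learning with Errors, we extend the first row of the table to all algorithms (Theorem 3.5).
3. We give a gradient-based algorithm that matches the lower bound up to logarithmic factors (Theorem 4.2 and Corollary 4.4).
4. We characterize the verifier classes that can be learned efficiently with no calls (Theorem 5.2).

## 2 Related Work

### 2.1 Learning from Correct Demonstrations

We use the model of Joshi et al. (2025) and Dhanakshirur et al. (2026). Pour, Mansouri and Ben-David (2026) characterize online mistake bounds under several kinds of feedback. Hanneke et al. (2026) characterize PAC learnability when the number of correct answers is bounded. They also show that, for some infinite classes, demonstrations are statistically weaker than verifier feedback. Our hard instances are statistically easy to learn from demonstrations, so the obstacle we find is purely computational. Kalavasis, Li and Zampetakis (2026) study the computational cost of a different task, that of sampling almost uniformly from all valid outputs.

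### 2.2 Learning Halfspaces

**Hardness.** Encoding a slab as a halfspace in quadratic features is a standard device (Klivans and Sherstov, 2009; Tiegel, 2024). So is hiding a direction behind a rapidly oscillating label distribution (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022). We use both. Those lower bounds do not give the learner access to the target function.

**Label queries.** Diakonikolas, Kane and Ma (2024) bound the number of label queries needed to learn a halfspace from an unlabeled pool. We borrow their method of counting the branches of a decision tree that find many rare labels. Their bound is information-theoretic and does not allow demonstrations. We have to control calls and statistical queries together, since each can be chosen using the replies to the other.

**Algorithms.** Patel and Vempala (2026) learn intersections of halfspaces in time $\exp(\widetilde O(\sqrt d))$. They sample a halfspace consistent with many positive examples and a few guessed negative ones. Our algorithms rest on a smooth version of their volume argument, and Proposition 4.3 is an adaptation of their result. Trading one kind of error against the other by a lopsided vote goes back to Helmbold, Littlestone and Long (2000). Multiplicative policy updates against a learned critic appear, for example, in Moulin, Neu and Viano (2025).

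### 2.3 Reliable Learning

Reliable agnostic learning was introduced by Kalai, Kanade and Mansour (2012). Kalai and Kanade (2021) relate it to classification with abstention under covariate shift. Casacuberta et al. (2026) show that imitating labels indistinguishably is equivalent to agnostic learning. Theorem 5.2 is an equivalence in the same spirit for the goal of answering correctly.

## 3 Limitation of Demonstrations

### 3.1 Problem Setup

Questions $x\in\mathcal X$ are drawn from a distribution $\mathcal D$, and answers lie in a set $\mathcal Y$ of size $K\ge2$. A verifier is a map $V:\mathcal X\times\mathcal Y\to\{0,1\}$. The demonstrator $h^*$ is any policy supported on answers with $V(x,y)=1$. The verifier-risk of a policy $h$ is
$$R(h)=\mathbb P_{X\sim\mathcal D,\;Y\sim h(\cdot|X)}\big(V(X,Y)=0\big).$$

**Assumption 3.1.** There is a known feature map $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ with $\|\phi\|\le1$, and an unknown vector $w^*$ with $\|w^*\|\le B$, such that
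$$\langle w^*,\phi(x,y)\rangle\ge1\ \text{ if }V(x,y)=1,\qquad \langle w^*,\phi(x,y)\rangle\le-1\ \text{ if }V(x,y)=0.$$

**Definition 3.2.** A learner **$\epsilon$-learns with $q$ calls** if it evaluates $V$ on at most $q$ adaptively chosen pairs and returns a policy $\hat h$ with $\mathbb E R(\hat h)\le\epsilon$. It may draw questions from $\mathcal D$ freely. We consider two kinds of access to demonstrations.

- A **time-$T$ learner** draws samples from $\mathcal D\times h^*$. Training it, and sampling an answer from $\hat h$, each take time at most $T$.
- A **$T$-SQ learner** makes at most $T$ statistical queries (Kearns, 1998). A query is a function $\psi:\mathcal X\times\mathcal Y\to[-1,1]$, and the reply is an adversarially chosen number within $1/T$ of $\mathbb E_{\mathcal D\times h^*}\psi$. Its computation is otherwise unrestricted.

The second model contains gradient training on any loss with bounded per-example gradients, provided the method tolerates an error of $1/T$ in each normalized gradient coordinate.

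Throughout, $\epsilon\le1/3$, logarithms are natural, and $c,C$ denote positive absolute constants. The notation $\widetilde\Theta$ hides powers of $\log(d/\epsilon)$. Running times of our algorithms count real arithmetic operations, random draws and evaluations of $\phi$.

As a baseline, let $K=2$ and ignore the demonstrations. Call $V$ on both answers to $m=\lfloor d/\epsilon\rfloor$ questions, fit the maximum-margin separator, and answer according to it. On $m+1$ questions the separator is determined by at most $d$ constraints, so a leave-one-out argument bounds the expected risk by $d/(m+1)\le\epsilon$. Thus $2d/\epsilon$ calls always suffice.

### 3.2 Counter-example

**Theorem 3.3.** *Suppose that $d/\epsilon\le T\le\exp(c\sqrt d)$ and $\epsilon\le c/\sqrt{\log T}$. There are a finite set $\mathcal X$ with uniform $\mathcal D$, a feature map with $K=2$, and a family of at most $2^d$ pairs $(V,h^*)$ with the following properties.*

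1. *Every $V$ satisfies Assumption 3.1 with $B\le(d/\epsilon)^C$.*
2. *Every $h^*$ gives each correct answer probability at least $2/5$.*
3. *Any $T$-SQ learner that $\epsilon$-learns every pair in the family with $q$ calls has*
$$q\ \ge\ \frac{c\,d}{\epsilon\,\log T\,\log(1/\epsilon)}.$$

Appendix A contains the complete argument.

*Proof sketch.* Take $r\asymp\log T$ and divide the coordinates into about $d/r^2$ blocks. Each block has its own secret $v\in\{\pm1\}^r$. A question in the block is an integer vector $a$. Both answers are correct unless $\langle v,a\rangle$ falls in a slab of mass about $\epsilon$.

> **Step 1: Hiding the slab.** Outside the slab, the demonstrator has a slight, oscillating preference between the two correct answers. This makes the demonstrators for different secrets almost orthogonal.
>
> **Step 2: Preventing the learner from aiming.** We choose the questions so that any $k\asymp r/\log(1/\epsilon)$ of them all lie in the slab with probability at most $(C\epsilon)^k$. Finding $k$ questions in the slab then takes about $k/\epsilon$ calls.
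>
> **Step 3: Combining the two oracles.** Before that happens, the replies in the block have only $e^{r/100}$ possible values. This is too few to steer a statistical query, or the output policy, towards $v$.

A constant fraction of the blocks must therefore receive about $k/\epsilon$ calls each. ∎

The demonstrators in Theorem 3.3 satisfy both assumptions of Dhanakshirur et al. (2026): their support class has size at most $2^d$, and their nonzero probabilities are at least $2/5$. The exact minimizer of the entropy-regularized loss thus learns them from $\widetilde O(d/\epsilon^2)$ demonstrations and no calls. Theorem 3.3 shows that no statistical-query method with polynomial budget can match that guarantee, whatever objective it optimizes.

### 3.3 Arbitrary Algorithms

To cover learners that inspect individual demonstrations, we use Learning with Errors (LWE; Regev, 2009). Let $M\ge16$, and let $\chi$ be an efficiently samplable distribution on the integers in $[-M/8,M/8]$.

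**Definition 3.4.** $\mathrm{LWE}(r,M,\chi)$ is **$t$-hard** if no time-$t$ algorithm distinguishes the following two streams with advantage at least $1/5$:

- pairs $(a,\langle s,a\rangle+\xi\bmod M)$, where $s\in\mathbb Z_M^r$ is uniform and fixed, each $a\in\mathbb Z_M^r$ is uniform, and each $\xi\sim\chi$;
- uniform pairs in $\mathbb Z_M^r\times\mathbb Z_M$.

A standard choice is $M=\mathrm{poly}(r)$ with discrete Gaussian noise of width between $2\sqrt r$ and $M/r$. Truncating this noise at $M/8$ changes it by only $e^{-\Omega(r^2)}$ in total variation.

**Theorem 3.5.** *Let $d\ge(r+4)^2$ and $\epsilon\le1/(300rM)$. Suppose that $\mathrm{LWE}(r,M,\chi)$ is $T\cdot\mathrm{poly}(d/\epsilon)$-hard. Any time-$T$ learner that $\epsilon$-learns all instances of Assumption 3.1 with $K=2$ and $B=(d/\epsilon)^C$ needs*
$$q\ \ge\ \frac{c\,d}{\epsilon\,r^3M}$$
*calls.*

The proof is in Appendix B. Suppose LWE with polynomial modulus is $\exp(r^{\Omega(1)})$-hard. Taking $r=\mathrm{polylog}(d)$ shows that polynomial-time learners need $d/(\epsilon\,\mathrm{polylog}\,d)$ calls whenever $1/\mathrm{poly}(d)\le\epsilon\le1/\mathrm{polylog}(d)$. If LWE is only hard for polynomial time, taking $r$ to be a small power of $d$ gives $d^{1-\gamma}/\epsilon$ calls, for every fixed $\gamma>0$ and $\epsilon=d^{-\Theta(1)}$.

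## 4 Entropy Regularized Verifier Ensembles

The matching algorithm also combines cross-entropy with an entropy term. It applies them to a distribution over *verifiers*, which it keeps as spread out as the data allow.

Let $n=\max\{n_0,d,B,1/\epsilon,\log K\}$, where $n_0$ is a large absolute constant. Write $\sigma(u)=1/(1+e^{-u})$ and $\ell(u)=-\log\sigma(u)$. Let $\nu=\mathcal N(0,n^6I_d)$.

**Definition 4.1.** For $\beta\ge1$ and a list $Z$ of feature vectors, set
$$\mathcal L(w)=\mathbb E_{\mathcal D\times h^*}\,\ell(\langle w,\phi(X,Y)\rangle),\qquad U_Z(w)=\beta\mathcal L(w)+\sum_{z\in Z}\ell(-\langle w,z\rangle).$$
Let $\Psi(Z)=\mathbb E_\nu e^{-U_Z}$ and $\mu_Z=e^{-U_Z}\nu/\Psi(Z)$. The **doubt** of a feature vector $z$ is
$$\rho_Z(z)=\mathbb E_{w\sim\mu_Z}\,\sigma(-\langle w,z\rangle)=\frac{\Psi(Z,z)}{\Psi(Z)},$$
where $(Z,z)$ is the list $Z$ with $z$ appended.

By the Gibbs variational principle, $\mu_Z$ minimizes $\mathbb E_\mu U_Z+\mathrm{KL}(\mu\|\nu)$. The algorithm starts with $Z$ empty and repeats the following for $j=1,\dots,q$.

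1. Draw $w_1,\dots,w_m$ from $\mu_Z$ by noisy gradient descent, and set $\hat\rho(z)=\frac1m\sum_i\sigma(-\langle w_i,z\rangle)$.
2. Let $h_j$ answer each question $x$ with a minimizer of $\hat\rho(\phi(x,y))$ over $y$.
3. Draw $x_j\sim\mathcal D$ and call the verifier on $(x_j,h_j(x_j))$. If it rejects, append the features of this pair to $Z$.

It returns the uniform mixture of $h_1,\dots,h_q$.

**Theorem 4.2.** *Let Assumption 3.1 hold and let $2\le T\le e^d$. For suitable $\beta$ and $m$, and for every $\mathcal D$ and $h^*$, the algorithm $\epsilon$-learns with*
$$q=\left\lceil\frac{20\,d\log n}{\epsilon\log T}\right\rceil$$
*calls in time $\mathrm{poly}(T,n,K)$. It reads the demonstrations only through $\mathrm{poly}(T,n)$ statistical queries of tolerance $1/\mathrm{poly}(T,n)$.*

Appendix C contains the complete argument.

*Proof sketch.* A ball around a multiple of $w^*$ keeps $\Psi(Z)$ above $n^{-5d}$. A large weight $\beta$ forces the doubt of a demonstrated answer below $1/T$ on most questions. The chosen answer then has small doubt as well. If the verifier rejects it, $\Psi$ falls by a factor of $T$. This can happen at most $5d\log n/\log T$ times. ∎

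When the number of rejections needed is small enough, they can be guessed, as in Patel and Vempala (2026).

**Proposition 4.3.** *Under Assumption 3.1, there is a learner that $\epsilon$-learns with no calls. Its running time, number of statistical queries and inverse tolerance are at most*
$$\mathrm{poly}(n,K)\cdot\exp\left(C\sqrt{d\log n\log(2/\epsilon)}\right).$$

Applying Theorem 4.2 with a small power of $T$ in place of $T$, and combining it with Theorem 3.3 and Proposition 4.3, gives the trade-off.

**Corollary 4.4.** *Let $K=2$, and let $B$ be the polynomial bound in Theorem 3.3. Let $q^*$ be the least number of calls with which a $T$-SQ learner can $\epsilon$-learn all instances of Assumption 3.1. If $(d/\epsilon)^C\le T\le\exp(c\sqrt d)$ and $\epsilon\le c/\sqrt{\log T}$, then*
$$\frac{c}{\log(1/\epsilon)}\cdot\frac d{\epsilon\log T}\ \le\ q^*\ \le\ C\log(d/\epsilon)\cdot\frac d{\epsilon\log T}.$$
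*If $T\ge\exp(C\sqrt d\log(d/\epsilon))$, then $q^*=0$.*

## 5 General Verifier Classes

Let $\mathcal V$ be any class of Boolean functions on a set $\mathcal Z$ of strings. In the **$K$-choice problem** for $\mathcal V$, a question is a tuple $(z_1,\dots,z_K)\in\mathcal Z^K$, and answer $y$ is correct when $V(z_y)=1$. This covers every feature map into $\mathcal Z$, by taking $z_y=\phi(x,y)$. Below, "efficient" means polynomial time in the size of the instance, $K$ and $1/\epsilon$.

**Definition 5.1.** A **reliable learner** for $\mathcal V$ receives samples from two distributions $P$ and $P'$ on $\mathcal Z$ and outputs a function $f:\mathcal Z\to\{0,1\}$. For every $V\in\mathcal V$ with $P(V=0)=0$, it must satisfy
$$\mathbb E\,P(f=0)\le\epsilon,\qquad \mathbb E\,P'(f=0)\ge P'(V=0)-\epsilon.$$

This is the one-sided model of Kalai, Kanade and Mansour (2012), written in terms of the two class-conditional distributions.

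**Theorem 5.2.** *For every class $\mathcal V$, the following are equivalent.*

1. *The $2$-choice problem is efficiently learnable with no calls.*
2. *The $K$-choice problem is efficiently learnable with no calls, for all $K$.*
3. *$\mathcal V$ has an efficient reliable learner.*

The proof is in Appendix D. In one direction, a reliable learner is used repeatedly to remove answers that the demonstrator avoids. In the other, a policy is turned into a classifier by letting a test point compete against known correct points.

## 6 Conclusion

For linear verifiers, demonstrations can replace verifier feedback only at a large computational cost. Up to logarithmic factors, the optimal number of calls is $d/(\epsilon\log T)$, and an ensemble trained by noisy gradient descent attains it. These are worst-case statements. They are compatible with the empirical gains reported for entropy regularization, but they show that an efficient guarantee for such a method needs further assumptions on the task.

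Two questions remain. First, our lower bounds require $\epsilon$ to tend to zero, although only polylogarithmically for polynomial $T$. The trade-off at constant $\epsilon$ is open, as is its exact dependence on $\log T$ outside the statistical-query model. Second, our algorithm minimizes doubt by enumerating the answers. Its number of calls barely depends on $K$, but for long token sequences that step would need an efficient search procedure.

## Appendix A. Proof of Theorem 3.3

Let $c_1\le1$ be the absolute constant of Lemma A.2, and put $A'=64/c_1$. Fix a large absolute constant $A$, and then take the constant $c$ in the theorem sufficiently small. Let $r$ be the least multiple of $8$ with $r\ge A\log T$. Define
$$\kappa=\left\lfloor\frac1{A'\epsilon\sqrt r}\right\rfloor,\qquad p=\frac1{\kappa\sqrt r},\qquad W=\kappa r,\qquad L=\kappa^2r,$$
$$b=\left\lfloor\frac d{3r^2}\right\rfloor,\qquad k=\left\lfloor\frac r{300\log(1/p)}\right\rfloor,\qquad Q=\left\lfloor\frac k{2^{18}p}\right\rfloor.$$
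The hypotheses give $\kappa\ge200$ and $b,k,Q\ge1$. They make $p$ smaller, and $r$ larger, than any absolute constant needed below. We also have
$$e^{-r/A}\le\frac1T\le\epsilon,\qquad A'\epsilon\le p\le2A'\epsilon,\qquad p=\frac W{L\sqrt r},\qquad Lr=W^2,\qquad r\le W\le\frac L{200},\qquad L=p^{-2}.$$

### A.1 Step 1

Let $\mathcal Y=\{\pm1\}$. For an integer $u$, define
$$\omega(u)=\mathrm{sign}(u)\,1_{\{1\le|u|\le W\}},\qquad f_M(u)=\sum_{j\in\mathbb Z}\omega(u-jM).$$
Let $g$ be the average of $f_M$ over the $50W$ odd integers $M\in[100W,200W]$. For $v\in\{\pm1\}^r$ and $a\in\{-L,\dots,L\}^r$, write $\omega_v(a)=\omega(\langle v,a\rangle)$ and $g_v(a)=g(\langle v,a\rangle)$.

Under secret $v$, answer $y$ to question $a$ is **wrong** exactly when $y=\omega_v(a)$. The demonstrator chooses $y$ with probability $(1-yg_v(a))/2$. Since $|\langle v,a\rangle|\le W^2$, the next lemma shows that it never answers wrongly and gives each correct answer probability at least $2/5$.

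**Lemma A.1.** *We have $g(u)=\omega(u)$ for $|u|\le W$, and $|g(u)|\le1/5$ for $W<|u|\le W^2$.*

*Proof.* For $|u|\le W$, only the term $j=0$ contributes to $f_M(u)$. Since $g$ is odd, it remains to treat $W<u\le W^2$.

If $f_M(u)\ne0$, then $|u-jM|\le W$ for some $j\ge1$. This forces $u\ge99W$, $j\le W$, and $j\in[j_0,3j_0]$ with $j_0=(u-W)/(200W)$. Each $j$ allows at most $2W/j+1$ values of $M$. The number of such $M$ is therefore at most $2W(1+\log3)+W\le6W$, out of $50W$. ∎

Call two secrets **far** if they agree in between $r/4$ and $3r/4$ coordinates.

**Lemma A.2.** *There are absolute constants $0<c_1\le1\le C_1$ such that, for uniform $a\in\{-L,\dots,L\}^r$, every $v$, and every $v'$ far from $v$,*
$$\mathbb E\,\omega_v^2\ge c_1p,\qquad|\mathbb E\,\omega_v\omega_{v'}|\le C_1p^4,\qquad|\mathbb E\,g_vg_{v'}|\le L\,2^{-r/4}.$$

*Proof.* Put $m=2L+1$. One coordinate of $a$ has characteristic function $\Phi(\xi)=\sin(\pi m\xi)/(m\sin\pi\xi)$. For $|\xi|\le1/2$ we have $|\Phi(\xi)|\le1/(2m|\xi|)$. For $|\xi|\le1/m$, the product formula for the sine gives $0\le\Phi(\xi)\le1-m^2\xi^2$. Hence, for $t\ge4$ and $i\in\{0,2\}$,
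$$\int_{-1/2}^{1/2}|\xi|^i|\Phi(\xi)|^t\,d\xi\le\frac C{(L\sqrt t)^{i+1}}.$$
Let $P_t$ be the mass function of a sum of $t$ coordinates. Fourier inversion gives
$$P_t(u)\le\frac C{L\sqrt t},\qquad|P_t(u)-P_t(0)|\le\frac{Cu^2}{(L\sqrt t)^3}.\tag{1}$$

Since $r$ is even, $\Phi^r\ge0$, so $P_r$ is largest at $0$. Chebyshev's inequality then gives $P_r(0)\ge1/(7L\sqrt r)$. By (1), $P_r(u)\ge(1/7-Cp^2)/(L\sqrt r)$ for $|u|\le W$. This proves the first bound.

For far $v,v'$, write $\langle v,a\rangle=S+S'$ and $\langle v',a\rangle=S-S'$. Here $S\sim P_t$ and $S'\sim P_{t'}$ are independent, with $t,t'\ge r/4$. The function $F(s,s')=\omega(s+s')\omega(s-s')$ is supported in $[-W,W]^2$. It changes sign when its arguments are swapped, so it sums to zero. By (1),
$$|\mathbb EF(S,S')|\le\sum_{|s|,|s'|\le W}\big|P_t(s)P_{t'}(s')-P_t(0)P_{t'}(0)\big|\le\frac{CW^4}{(L\sqrt r)^4}=Cp^4.$$

Finally, $f_M$ is odd and $M$-periodic. Its Fourier series uses only the frequencies $\xi=j/M$ with $0<j<M$. By Parseval and Cauchy–Schwarz, its coefficients have absolute sum at most $\sqrt M\le\sqrt L$. A frequency $\xi$ of $f_M$ and a frequency $\xi'$ of $f_{M'}$ contribute the factor $\Phi(\xi+\xi')^t\Phi(\xi-\xi')^{t'}$ to $\mathbb Ef_M(S+S')f_{M'}(S-S')$.

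Because $M$ is odd, $2\xi$ is at distance at least $1/M$ from $\mathbb Z$. So one of $\xi\pm\xi'$ is at distance at least $1/(2M)$ from $\mathbb Z$, and there $|\Phi|\le M/m\le1/2$. Summing over frequencies and averaging over $M,M'$ proves the third bound. ∎

### A.2 Step 2

Let $N=2^r$. Given questions $a_1,\dots,a_N$, we regard $\omega_v$ and $g_v$ as functions on $[N]$, with inner product $\langle f,f'\rangle_N=\frac1N\sum_jf(j)f'(j)$.

**Lemma A.3.** *There are $a_1,\dots,a_N\in\{-L,\dots,L\}^r$ such that:*

*(a) $\|\omega_v\|_N^2\ge c_1p/2$ for all $v$, and all far pairs satisfy $|\langle\omega_v,\omega_{v'}\rangle_N|\le2C_1p^4$ and $|\langle g_v,g_{v'}\rangle_N|\le e^{-r/8}$;*

*(b) for every set $I$ of $k$ indices and uniform $v$,*
$$\mathbb P_v\big(|\langle v,a_j\rangle|\le W\text{ for all }j\in I\big)\le(2^{12}p)^k.$$

*Proof.* Draw the $a_j$ independently and uniformly. By Hoeffding's inequality and a union bound, with probability at least $3/4$ all the $O(4^r)$ averages in (a) are within $2^{-r/3}$ of their means. Since $p\ge e^{-r/A}$ and $L\le e^{2r/A}$, Lemma A.2 then gives (a).

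For (b), let $F_I$ be the displayed probability and put $t=r/8$. For independent uniform secrets $v_1,\dots,v_t$,
$$\mathbb EF_I^t=\mathbb E_{v_1,\dots,v_t}\Big[\mathbb P_a\big(|\langle v_i,a\rangle|\le W\text{ for all }i\le t\big)^k\Big].\tag{2}$$
Call $v_i$ *fresh* if its squared distance from the span of $v_1,\dots,v_{i-1}$ is at least $r/2$. Let $G$ be the number of fresh vectors.

We first bound the inner probability in (2). Add independent uniform noise on $[-\frac12,\frac12]^r$ to $a$. The result $\tilde a$ is uniform on a cube of side $2L+1$, and $|\langle v_i,a\rangle|\le W$ implies $|\langle v_i,\tilde a\rangle|\le2W$. The fresh vectors have Gram determinant at least $(r/2)^G$. So the projection of $\tilde a$ onto their span must lie in a set of volume at most $(4\sqrt2\,W/\sqrt r)^G$.

Ball (1989) proved that every central section of codimension $G$ of the unit cube has volume at most $2^{G/2}$. By Brunn–Minkowski, parallel sections are no larger. The projection therefore has density at most $(\sqrt2/(2L))^G$, and the inner probability is at most $(4p)^G$.

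Next we bound the chance that a vector is not fresh. Let $\Pi$ be an orthogonal projection of rank at most $t$, and let $\zeta$ be a standard Gaussian vector. Then
$$\mathbb E_ve^{\|\Pi v\|^2/4}=\mathbb E_\zeta\mathbb E_ve^{\langle\Pi\zeta,v\rangle/\sqrt2}\le\mathbb E_\zeta e^{\|\Pi\zeta\|^2/4}\le2^{t/2}.$$
So, given its predecessors, $v_i$ fails to be fresh with probability at most $2^{t/2}e^{-r/8}\le e^{-r/16}\le(4p)^k$. Conditioning successively in (2) gives
$$\mathbb EF_I^t\le\mathbb E(4p)^{kG}\le\big(2(4p)^k\big)^t\le(8p)^{kt}.$$
By Markov's inequality, $F_I>(2^{12}p)^k$ with probability at most $2^{-9kr/8}$. There are at most $2^{kr}$ sets $I$, so (b) holds with probability at least $3/4$. ∎

Fix these questions. The next lemma is the usual correlation argument of Blum et al. (1994).

**Lemma A.4.** *For every $f:[N]\to[-1,1]$ and uniform $v$, each of the events*
$$|\langle f,g_v\rangle_N|>1/T\qquad\text{and}\qquad|\langle f,\omega_v\rangle_N|>c_1p/4$$
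*has probability at most $e^{-r/10}$.*

*Proof.* Write either event as $|\langle f,F_v\rangle_N|>\tau$, and let $\delta>0$ be its probability. In both cases $\tau\ge1/T$, and far pairs have correlation at most $\tau^2/2$ in absolute value by Lemma A.3(a).

Let $\bar F$ be the average of $\mathrm{sign}(\langle f,F_v\rangle_N)F_v$ over the event. By Cauchy–Schwarz, $\|\bar F\|_N\ge\tau$. A uniform secret fails to be far from a given one with probability at most $2e^{-r/8}$. Hence
$$\tau^2\le\|\bar F\|_N^2\le\tau^2/2+2e^{-r/8}/\delta,$$
and so $\delta\le4T^2e^{-r/8}\le e^{-r/10}$. ∎

### A.3 Step 3

**The instance.** Let $\mathcal X=[b]\times[N]$. Question $(i,j)$ is the question $a_j$ under the secret $v_i$ of block $i$. There are $2^{rb}\le2^d$ choices of secrets.

Give each block its own $r^2+r+1$ coordinates. The vector $\phi((i,j),y)$ vanishes outside block $i$, and within that block we set
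$$\phi((i,j),y)=\frac{(a_ja_j^\top,\ ya_j,\ 1)}{3rL^2},\qquad w^*=3rL^2\big(4v_iv_i^\top,\ -4(W+1)v_i,\ 2W+1\big).$$
With $u=y\langle v_i,a_j\rangle$, we get $\langle w^*,\phi\rangle=(2u-1)(2u-2W-1)$. This is an odd integer. It is negative exactly when $1\le u\le W$, that is, when $y$ is wrong. Also $\|\phi\|\le1$ and $\|w^*\|\le(d/\epsilon)^C$. Together with Lemma A.1, this proves parts 1 and 2.

**An idealized run.** Suppose a $T$-SQ learner makes $q\le bQ/8$ calls. We may assume that it respects both budgets on every sequence of replies. We may also assume that a call on $(i,j)$ reveals $\omega_{v_i}(a_j)$, and that no question is called twice.

Draw the secrets independently and uniformly, and fix the learner's randomness, including its draws from $\mathcal D$. A call is a **hit** if its reply is nonzero. A block becomes **exposed** once it has received $Q$ calls or $k$ hits.

The true value of a statistical query $\psi$ is
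$$\frac1b\sum_{i=1}^b\big(\bar\psi_i-\langle\psi_i,g_{v_i}\rangle_N\big),\qquad\psi_i(j)=\frac{\psi((i,j),1)-\psi((i,j),-1)}2,$$
where $\bar\psi_i$ is the mean of $\psi$ on block $i$ under a uniform answer. In the *idealized run*, the oracle replies with this sum, but omits $\langle\psi_i,g_{v_i}\rangle_N$ for every unexposed block.

Fix $i$ and all the other secrets. Until block $i$ is exposed, the idealized run depends on $v_i$ only through the replies to calls in that block. It is therefore described by a decision tree whose branches end at exposure or when the learner halts. A leaf is determined by the positions and signs of its hits, so the number of leaves is at most
$$(2Q+1)^k\le p^{-3k}\le e^{r/100}.\tag{3}$$

**Few blocks are exposed.** At most $\binom Qk2^k$ leaves have $k$ hits. Reaching such a leaf requires $k$ specified questions to lie in the slab. By Lemma A.3(b), the probability of reaching one is at most
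$$\binom Qk2^k(2^{12}p)^k\le\left(\frac{2^{13}eQp}k\right)^k\le\frac18.$$
Moreover, at most $b/8$ blocks receive $Q$ calls. The expected fraction of exposed blocks is thus at most $1/4$.

**Unexposed blocks have large risk.** Let $f(j)\in[-1,1]$ be the mean answer of the output policy on $(i,j)$. The risk conditional on block $i$ equals
$$\tfrac12\big(\|\omega_{v_i}\|_N^2+\langle f,\omega_{v_i}\rangle_N\big).$$
If the block is never exposed, $f$ is determined by the leaf. By (3) and Lemma A.4, the probability that the block is unexposed and $|\langle f,\omega_{v_i}\rangle_N|>c_1p/4$ is at most $e^{r/100-r/10}\le1/4$. So in expectation at least half of the blocks have risk at least $c_1p/8$. The idealized run therefore has expected risk at least $c_1p/16\ge4\epsilon$.

**The idealized replies are valid.** An invalid reply requires $|\langle\psi_i,g_{v_i}\rangle_N|>1/T$ for some unexposed block $i$. Each branch of the tree for block $i$ contains at most $T$ queries. By (3) and Lemma A.4, some reply is invalid with probability at most
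$$bTe^{r/100-r/10}\le\epsilon T^2e^{-0.09r}\le\epsilon.$$

Now consider the oracle that gives the idealized reply when it is valid, and the exact value otherwise. This is a legitimate oracle. Its run agrees with the idealized run except with probability $\epsilon$, so the expected risk is at least $3\epsilon$. After averaging over the learner's randomness, some choice of secrets has expected risk greater than $\epsilon$.

A successful learner must therefore have
$$q>\frac{bQ}8\ \gtrsim\ \frac d{r^2}\cdot\frac r{p\log(1/p)}\ \gtrsim\ \frac d{\epsilon\log T\log(1/\epsilon)}.\qquad∎$$

## Appendix B. Proof of Theorem 3.5

Put $b=\lfloor d/(r+4)^2\rfloor$, $Q=\lfloor1/(300\epsilon rM)\rfloor$ and $J=10Q$. We show that a learner with $q\le bQ/20$ calls breaks LWE, which proves the theorem.

**The instance.** Let $\mathcal Y=\{0,1\}$, and identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$. Each block $i\in[b]$ has an independent uniform secret $s_i\in\mathbb Z_M^r$. To draw a demonstration, choose $i\in[b]$, $j\in[J]$, $a\in\mathbb Z_M^r$ and $y\in\{0,1\}$ uniformly, draw $\xi\sim\chi$, and set
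$$a_0=\langle s_i,a\rangle+\xi+y\lfloor M/2\rfloor\bmod M.$$
The question is $(i,j,a,a_0)$ and the demonstrated answer is $y$.

Let $u=a_0-\langle s_i,a\rangle$, computed over the integers. It lies within $M/8$ of a *center* $tM+y\lfloor M/2\rfloor$ with $-rM-1\le t\le1$. We call $y$ the color of this center. A *cell* of block $i$ is the set of questions with $j=j_0$ and $|u-u_0|\le M/8$, for a given $j_0$ and center $u_0$.

The cells are disjoint, and the demonstrator answers with the color of the cell. Each cell has conditional mass at most $1/J$ in its block. The number of cells in a block is $\Gamma=2(rM+3)J\le3rMJ$, so $\epsilon\Gamma\le1/10$.

Independently in each block, choose a uniform cell $H_i=(j_0,u_0)$, and let $y_0$ be its color. The verifier accepts when
$$(u-u_0)^2+M^2(j-j_0)^2+M^2\,1_{\{y=y_0\}}-\lfloor M/8\rfloor^2-\tfrac12>0.$$
It thus rejects exactly the answer $1-y_0$ on $H_i$, so all demonstrations are correct. The left side has absolute value at least $1/2$. It is a quadratic polynomial in $(j,a,a_0,y)$, so it is linear in at most $(r+4)^2$ monomials. After rescaling, Assumption 3.1 holds with $B\le(d/\epsilon)^C$.

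**The learner predicts the demonstrator.** Let *run $i$* be the run of the learner, with the same samples and random bits, in which every call to block $i$ is answered "correct". All runs are cut off at time $T$. Run $i$ is independent of $H_i$.

Let $E_i$ be the event that run $i$ makes at most $Q$ calls to block $i$. Let $\mathrm{err}_i$ be the probability that its output disagrees with the demonstrator on a random question of block $i$.

Given run $i$, its first $Q$ calls to block $i$ miss $H_i$ with probability at least $1-Q/\Gamma\ge1/2$. If they do and $E_i$ fails, the true run also makes more than $Q$ calls to block $i$. The true run does this for at most $q/Q$ blocks, so
$$\frac1b\sum_i\mathbb P(E_i^c)\le\frac{2q}{bQ}\le\frac1{10}.$$

On $E_i$, the cells that run $i$ never calls carry disagreement at least $\mathrm{err}_i-Q/J$. If $H_i$ is one of them, the true run equals run $i$, and its risk in block $i$ is the disagreement inside $H_i$. Averaging over $H_i$ gives
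$$\epsilon\ge\frac1{b\Gamma}\sum_i\mathbb E\left[\left(\mathrm{err}_i-\tfrac1{10}\right)1_{E_i}\right].$$
The last two displays imply $\frac1b\sum_i\mathbb E\,\mathrm{err}_i\le3/10$.

**The distinguisher.** Choose $i$ uniformly and simulate run $i$. Generate the secrets and cells of the other blocks directly. For block $i$, take pairs from the challenge stream and add $y\lfloor M/2\rfloor$ to the second component, with $y$ uniform. Neither $s_i$ nor $H_i$ is needed.

Accept if the output policy predicts $y$ on one more question generated in this way. On LWE samples this happens with probability at least $7/10$. On uniform samples $y$ is independent of the question, so it happens with probability $1/2$. The advantage is at least $1/5$, and the running time is $T\cdot\mathrm{poly}(d/\epsilon)$. ∎

## Appendix C. Proofs of Theorem 4.2 and Proposition 4.3

### C.1 The Ensemble

We use the bounds $\sigma(-u)\le\ell(u)\le\min\{e^{-u},1+|u|\}$, $|\ell'|\le1$ and $0\le\ell''\le1$. Put $\Lambda=5d\log n$.

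**Lemma C.1.** *Suppose $\beta+|Z|\le e^{n^2}$. Then*
$$\beta\,\mathbb E_{\mu_Z}\mathcal L\ \le\ -\log\Psi(Z)\ \le\ \Lambda+2n^3|Z|.$$
*If every vector in $Z$ comes from a rejected pair, the right side can be replaced by $\Lambda$.*

*Proof.* The first inequality follows from $-\log\Psi(Z)=\mathbb E_{\mu_Z}U_Z+\mathrm{KL}(\mu_Z\|\nu)$.

For the second, consider the unit ball around $n^2w^*$. It contains a cube of side $2/\sqrt d$, and the density of $\nu$ on it is at least $e^{-2}(2\pi n^6)^{-d/2}$. Its mass is therefore at least $e^{-2}n^{-4d}$.

On this ball, correct pairs have score at least $n^2-1$ and rejected pairs have score at most $1-n^2$. If $Z$ contains only rejected pairs, then $U_Z\le(\beta+|Z|)e^{1-n^2}\le e$ there, and so $\Psi(Z)\ge e^{-\Lambda}$. Any other vector in $Z$ adds at most $1+\|w\|\le2n^3$ to $U_Z$. ∎

**Lemma C.2.** *One can sample from $\mu_Z$ to total variation error $\delta$ with running time, number of statistical queries and inverse tolerance all at most $\mathrm{poly}(n,\beta,|Z|,1/\delta)$.*

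*Proof.* The density of $\mu_Z$ is proportional to $e^{-F}$, where $F(w)=\|w\|^2/(2n^6)+U_Z(w)$. This function is $\alpha$-strongly convex and $H$-smooth, with $\alpha=n^{-6}$ and $H=1+\beta+|Z|$. Start from $w_0\sim\nu$ and iterate
$$w_{i+1}=w_i-\eta\nabla F(w_i)+\sqrt{2\eta}\,\zeta_i,\qquad\zeta_i\sim\mathcal N(0,I_d).$$
Vempala and Wibisono (2019) prove that for such $F$ and $\eta\le\alpha/(4H^2)$,
$$\mathrm{KL}(\mathrm{law}(w_t)\|\mu_Z)\le e^{-\alpha\eta t}\,\mathrm{KL}(\nu\|\mu_Z)+8\eta dH^2/\alpha.$$
Here $\mathrm{KL}(\nu\|\mu_Z)\le\mathbb E_\nu U_Z\le H(1+n^3)$. By Pinsker's inequality, polynomial values of $t$ and $1/\eta$ give total variation error at most $\delta/2$.

Each coordinate of $\nabla\mathcal L(w)$ is a statistical query. Tolerance $\tau$ perturbs $\nabla F$ by at most $\beta\sqrt d\,\tau$ in norm. This changes one Gaussian step by at most $\beta\tau\sqrt{d\eta}$ in total variation. Coupling the $t$ steps shows that an inverse-polynomial $\tau$ costs at most another $\delta/2$. ∎

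### C.2 Learning with Calls

Set $\theta=1/(3T)$, $\beta=4\Lambda/(\epsilon\theta)$ and $m=\lceil\theta^{-2}\log(8K/\epsilon)\rceil$. Since $T\le e^d$, we have $\beta+q\le e^{n^2}$. Assume first that the samples from $\mu_Z$ are exact.

For the analysis, draw $y_j^*\sim h^*(\cdot|x_j)$ in round $j$. Call the round *good* if both of the following hold:

- $\rho_Z(\phi(x_j,y_j^*))\le\theta$;
- $|\hat\rho-\rho_Z|\le\theta$ on all $K$ answers to $x_j$.

Given the past, Lemma C.1 yields $\mathbb E\rho_Z(\phi(x_j,y_j^*))\le\mathbb E_{\mu_Z}\mathcal L\le\Lambda/\beta$. By Markov's inequality, the first condition fails with probability at most $\epsilon/4$. By Hoeffding's inequality and a union bound, so does the second.

In a good round, the chosen answer has doubt at most $3\theta=1/T$. If it is rejected, $\Psi(Z)$ is multiplied by at most $1/T$. Now $\Psi(Z)$ starts below $1$, never increases, and stays above $e^{-\Lambda}$. So at most $\Lambda/\log T$ good rounds end in rejection.

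Since $x_j$ is independent of $h_j$, the expected number of rejections is $\sum_j\mathbb ER(h_j)$. Hence
$$\frac1q\sum_{j=1}^q\mathbb ER(h_j)\le\frac\epsilon2+\frac\Lambda{q\log T}\le\frac{3\epsilon}4.$$
Using Lemma C.2 with $\delta=\epsilon/(8qm)$ adds at most $\epsilon/8$. A learner with sample access can answer all the queries by averages of polynomially many fresh demonstrations, with total failure probability at most $\epsilon/8$. This proves Theorem 4.2. ∎

### C.3 Learning without Calls

**Lemma C.3.** *Let $\pi_1$ be the uniform policy, and let $\pi_{j+1}(y|x)\propto\pi_j(y|x)f_j(x,y)$ for functions $f_j$ with values in $(0,1]$. Then*
$$\sum_{j=1}^J\mathbb E_{\mathcal D\times\pi_j}[1-f_j]\le\log K+\sum_{j=1}^J\mathbb E_{\mathcal D\times h^*}[-\log f_j].$$

*Proof.* For all $x$ and $y$,
$$0\ge\log\pi_{J+1}(y|x)=-\log K+\sum_j\log f_j(x,y)-\sum_j\log\mathbb E_{Y\sim\pi_j(\cdot|x)}f_j(x,Y).$$
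Apply $-\log u\ge1-u$ to the last sum, and average over $\mathcal D\times h^*$. ∎

To prove Proposition 4.3, set
$$t=\left\lceil\sqrt{\Lambda/\log(2/\epsilon)}\right\rceil,\qquad J=\left\lceil(1+\log K)e^{\Lambda/t}(2/\epsilon)^t\right\rceil,\qquad\beta=J(\Lambda+2n^3t).$$
These values satisfy $\beta+t\le e^{n^2}$.

In round $j$, draw $t$ independent pairs from $\mathcal D\times\pi_j$, with features $z_1,\dots,z_t$. Choose $i\in\{0,\dots,t-1\}$ uniformly and draw $w\sim\mu_{(z_1,\dots,z_i)}$. Update the policy as in Lemma C.3 with $f_j=\sigma(\langle w,\phi\rangle)$. Return the uniform mixture of $\pi_1,\dots,\pi_J$.

Assume exact sampling and condition on $\pi_j$. Since $z_{i+1}$ is a fresh sample, the expectation of $\mathbb E_{\mathcal D\times\pi_j}[1-f_j]$ equals that of
$$\frac1t\sum_{i=0}^{t-1}\rho_{(z_1,\dots,z_i)}(z_{i+1})\ \ge\ \left(\frac{\Psi(z_1,\dots,z_t)}{\Psi(\emptyset)}\right)^{1/t},$$
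where we used the AM–GM inequality. With probability $R(\pi_j)^t$, all $t$ pairs are incorrect. The right side is then at least $e^{-\Lambda/t}$ by Lemma C.1.

The same lemma gives $\mathbb E\mathcal L(w)\le1/J$, whether or not the pairs are incorrect. Lemma C.3 now yields
$$\frac1J\sum_j\mathbb E\big[R(\pi_j)^t\big]\le\frac{e^{\Lambda/t}(1+\log K)}J\le(\epsilon/2)^t.$$
By Jensen's inequality, the mixture has expected risk at most $\epsilon/2$. Lemma C.2 with $\delta=\epsilon/(4J)$ completes the proof, since all resources are $\mathrm{poly}(J,n,K)$. ∎

## Appendix D. Proof of Theorem 5.2

The implication $2\Rightarrow1$ is immediate.

**$3\Rightarrow2$.** Let $P$ be the law of the element chosen by the demonstrator. In round $j$, let $P'_j$ be the law of the element chosen by $\pi_j$, so that $P'_j(V=0)=R(\pi_j)$. Run the reliable learner on $(P,P'_j)$ to obtain $f$, and update as in Lemma C.3 with $f_j(x,y)=e^{f(z_y)-1}$. Taking expectations in that lemma gives
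$$(1-1/e)\sum_{j=1}^J\big(\mathbb ER(\pi_j)-\epsilon\big)\le\log K+J\epsilon.$$
With $J=\lceil(\log K)/\epsilon\rceil$, the uniform mixture of the $\pi_j$ has expected risk at most $5\epsilon$. Rescaling $\epsilon$ gives statement 2.

**$1\Rightarrow3$.** Form a question by placing independent $z\sim P$ and $z'\sim P'$ in random order, and demonstrate the position of $z$. These demonstrations are correct for every $V$ with $P(V=0)=0$. Use them to learn a policy with expected risk at most $\epsilon^2/2$.

Say that $z'$ *beats* $z$ if the policy picks $z'$ when shown the two in random order. Draw $m=\lceil1/\epsilon\rceil$ fresh points $z_1,\dots,z_m\sim P$, and fix independent random bits for the $m$ comparisons. Define $f(z')=0$ exactly when $z'$ beats none of $z_1,\dots,z_m$.

If $z'\sim P$, the $m+1$ points are exchangeable. In a tournament among them, at most one point loses every match. Hence $\mathbb EP(f=0)\le1/(m+1)\le\epsilon$.

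If $z'\sim P'$, then for each $i$, the event that $V(z')=0$ and $z'$ beats $z_i$ is an error of the policy on a question from its training distribution. A union bound gives $\mathbb EP'(V=0,\,f=1)\le m\epsilon^2/2\le\epsilon$. Therefore $\mathbb EP'(f=0)\ge P'(V=0)-\epsilon$. ∎
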